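# Sequential Joint Detection and Estimation to Within a Vanishing Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deciding among several composite hypotheses and estimating the parameter of the accepted one, under constraints on the error probabilities and mean-squared errors. We give an explicit stopping rule that meets the constraints and whose expected run-length exceeds the exact minimum by only $o(1)$. The data are conditionally iid from smooth, identifiable multiparameter families on compact convex sets, with smooth priors that decay rapidly at the boundary. No sufficient statistic is required. The error levels may vanish at arbitrary relative rates, provided the error probabilities are small compared with the reciprocal of the run-length scale. If instead all levels are of the same order and every hypothesis has a parameter, deliberately wrong decisions save an explicit number of samples, and a modified rule is again optimal up to $o(1)$. For estimation alone, the classical Bickel–Yahav rule is shown to lose one quarter of the mean squared statistical curvature.

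## 1. Introduction

A receiver that decodes a symbol often needs the noise power as well, and a radar that reports a target should also report its position. Such joint detection and estimation problems were first studied for fixed sample sizes [1, 2]. Sequential sampling makes it possible to prescribe each detection and estimation error separately [3, 4]. The task is then to meet these levels with the fewest samples on average.

The strictly optimal procedure requires dynamic programming over the posterior distribution, which is practical only with a low-dimensional sufficient statistic. This raises the question of how many samples an explicit rule must lose. For the regular models considered here, the loss can be made to vanish while the run-length grows without bound.

### 1.1. State-of-the-Art

Reinhard, Fauß and Zoubir [5] adapted the rule of Bickel and Yahav [6] to the joint problem. It stops once the posterior cost is at most $n+1$. Their criterion is of first order, that is, a ratio of costs tends to one. Their limit theorem fixes the ratios of the cost coefficients, and the detection coefficients do not enter the limit. In one of their simulations the rule is only a quarter of a sample from the optimum, which first-order theory cannot explain.

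Additive $o(1)$ guarantees are known for the two tasks separately. For estimation, Woodroofe [7] obtained one for one-parameter exponential families with conjugate priors. Other priors in these families were studied in [8]. For testing, Lorden improved his bounded-loss result [9] to $o(1)$ for finitely many simple hypotheses [10], by means of his $L$-numbers. Extensions cover one-parameter exponential families (see [11]) and discrete composite hypotheses [12]. We know of no published additive guarantee for the joint problem.

### 1.2. Contributions and Outline

Under Assumptions A1–A4 below, we prove the following.

1. An explicit rule is optimal up to $o(1)$ under every hypothesis simultaneously, provided the error probabilities are $o(1/N)$, where $N$ is the run-length scale (Theorems 1 and 2). Detection, estimation or both may determine the run-length.
2. In that regime, coefficients exist for which the rule, with a slightly randomized threshold, meets all constraints and attains the constrained minimum up to $o(1)$ (Theorem 3).
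3. If all levels are comparable and every hypothesis has a parameter, deliberate errors save an explicit constant, which a modified rule attains (Theorem 4).
4. For a single hypothesis, the excess cost of the rule in [5, 6] tends to one quarter of the mean squared curvature (Theorem 5).

The $L$-numbers, the reduction to one-sided problems and the idea that a single rival matters at the end are due to Lorden [10]. The martingale treatment of the estimation cost follows [7], and posterior expansions by integration by parts follow [13]. The role of curvature in sequential estimation was studied in a frequentist setting in [14].

Section 2 formulates the problem. Section 3 introduces the rule, Section 4 treats its coefficients, and Section 5 compares it with the earlier rule. Auxiliary proofs are in the appendices.

## 2. Problem Formulation

Hypothesis $\mathrm H_m$, $m=1,\dots,M$, has prior probability $p_m>0$. Under $\mathrm H_m$, the parameter $\theta$ is drawn from a prior $\Pi_m$ on a compact convex set $\Theta_m\subset\mathbb R^{K_m}$ with nonempty interior. The case $K_m=0$ is a simple hypothesis. Given $\theta$, the observations $X_1,X_2,\dots$ are iid with density $f_\theta>0$.

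### 2.1. Notations and Assumptions

Let $\Theta$ be the disjoint union of the $\Theta_m$, and put $\ell_\vartheta=\log f_\vartheta$. Primes on $\ell$ denote derivatives in $\vartheta$. The following assumptions hold throughout.

- **A1.** Distinct points of $\Theta$ give distinct distributions.
- **A2.** The map $\vartheta\mapsto\ell_\vartheta(x)$ is $C^4$ on each $\Theta_m$. A function $F(x)\ge1$ bounds its derivatives of orders one to four and all differences $|\ell_\vartheta(x)-\ell_{\vartheta'}(x)|$ on $\Theta$. For every $p$, $\int F^p\sup_\vartheta f_\vartheta<\infty$.
- **A3.** If $K_m\ge1$, the Fisher information $I(\vartheta)$ is positive definite on $\Theta_m$.
- **A4.** If $K_m\ge1$, then $\Pi_m$ has a density $\pi_m\in C^2(\mathbb R^{K_m})$ that vanishes off $\Theta_m$. The ratios $\nabla\pi_m/\pi_m$ and $\nabla^2\pi_m/\pi_m$ have all moments under $\Pi_m$.

For example, $\pi_m\propto\exp\{-1/(1-\|\vartheta\|^2)\}$ on the unit ball satisfies A4. By compactness, A1 and A2 imply that the hypotheses are separated.

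We write $P_m,\mathsf E_m$ for conditioning on $\mathrm H_m$, and $v(\vartheta)=\operatorname{Tr}I(\vartheta)^{-1}$. The $\sigma$-field $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and an independent randomization variable. Constants $C$ do not depend on the cost coefficients.

The notation $Y=O_*(a)$ means $\|Y\|_{L^p}\le C_pa$ for every finite $p$, uniformly in all indices. Such bounds multiply and are preserved by conditional expectation. If $Y_{n,t}=O_*(a_{n,t})$, then summing high moments shows that, for each $\varepsilon>0$,

$$|Y_{n,t}|\le\Xi\,(nt)^{\varepsilon}a_{n,t}\qquad\text{for all }n,t\ge1. \tag{1}$$

Here and below, $\Xi\ge1$ is a random variable that has all moments and does not depend on the cost coefficients.

### 2.2. The Optimization Problem

A policy $\mathcal D$ consists of a finite stopping time $\sigma$, a decision $\delta$ and an estimate $\tilde\theta$. As in [5], its errors are

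$$\alpha^m=P_m(\delta\ne m),\qquad \beta^m=\mathsf E_m\big[\mathbf 1_{\{\delta=m\}}\|\tilde\theta-\theta\|^2\big].$$

The benchmark is

$$R^\star(\bar\alpha,\bar\beta)=\inf\{\mathsf E\sigma:\ \alpha^m\le\bar\alpha_m,\ \beta^m\le\bar\beta_m\text{ for all }m\}. \tag{2}$$

### 2.3. Reduction to One-Sided Stopping Problems

Take coefficients $\lambda_m,\mu_m\ge0$. If $K_m=0$, put $\mu_m=0$ and $\bar\beta_m=1$. The Lagrangian $\mathsf E\sigma+\sum_mp_m(\lambda_m\alpha^m+\mu_m\beta^m)$ equals $\sum_mp_m\mathcal L_m(\mathcal D)$, where

$$\mathcal L_m(\mathcal D)=\mathsf E_m\sigma+\sum_{k\ne m}\lambda_k\frac{p_k}{p_m}P_k(\delta=m)+\mu_m\beta^m .$$

Let $p_{m,n}$ be the posterior probability of $\mathrm H_m$. Let $\hat\theta_{m,n}$ and $\Sigma_{m,n}$ be the posterior mean and covariance under $\mathrm H_m$. Define

$$Z_{m,n}=\sum_{k\ne m}\lambda_k\frac{p_{k,n}}{p_{m,n}},\qquad s_{m,n}=\operatorname{Tr}\Sigma_{m,n},\qquad d_{m,n}=\mathsf E_m\big[\|\hat\theta_{m,n+1}-\hat\theta_{m,n}\|^2\,\big|\,\mathcal F_n\big].$$

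A change of measure gives

$$\mathcal L_m(\mathcal D)\ge\mathsf E_m\big[\sigma+\mathbf 1_{\{\delta=m\}}(Z_{m,\sigma}+\mu_ms_{m,\sigma})\big], \tag{3}$$

with equality if the posterior mean is used. Dropping the indicator yields the one-sided problem

$$Q_m(\sigma)=\mathsf E_m[\sigma+Z_{m,\sigma}+\mu_ms_{m,\sigma}],\qquad V_m=\inf_\sigma Q_m(\sigma).$$

Under $P_m$, the process $Z_{m,n}$ is a martingale and $\hat\theta_{m,n}$ is a bounded martingale. Orthogonality of increments gives

$$Q_m(\sigma)=\mu_ms_{m,0}+\mathsf E_m\Big[\sum_{n<\sigma}(1-\mu_md_{m,n})+Z_{m,\sigma}\Big]. \tag{4}$$

Thus estimation lowers the price of a sample from $1$ to $1-\mu_md_{m,n}$.

## 3. Nearly Optimal Procedures

For points $\vartheta,\vartheta'$ of different hypotheses, Lorden's number is

$$L(\vartheta,\vartheta')=\exp\Big\{-\sum_{n\ge1}\frac1n\int\min\big(f_\vartheta^{\otimes n},f_{\vartheta'}^{\otimes n}\big)\Big\}.$$

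Put

$$\hat Z_{m,n}=\sum_{k\ne m}\lambda_k\frac{p_{k,n}}{p_{m,n}}L(\hat\theta_{m,n},\hat\theta_{k,n}),\qquad \hat d_{m,n}=\operatorname{Tr}\big(\Sigma_{m,n}I(\hat\theta_{m,n})\Sigma_{m,n}\big),$$

and define

$$\boxed{\ \tau_m=\min\{n\ge0:\ \hat Z_{m,n}+\mu_m\hat d_{m,n}\le1\}.\ } \tag{5}$$

The policy $\mathcal D^\circ$ stops at $\tau^\circ=\min_m\tau_m$, accepts the smallest minimizing index, and reports its posterior mean. Beyond the quantities used in [5], it needs only the functions $I$ and $L$.

**Theorem 1.** *Under A1–A4, for each $m$,*

$$Q_m(\tau_m)-V_m\to0\qquad\text{as}\quad\mu_m+\sum_{k\ne m}\lambda_k\to\infty,$$

*with no restriction on the ratios of the coefficients.*

Four lemmas are needed, and they are proved in Appendices A–D. We fix $m$, work under $P_m$ and drop the index $m$. Put $\Theta'=\Theta\setminus\Theta_m$.

**Lemma 1.** *There is $\rho\in(0,1)$ such that, for every finite stopping time $\nu$ and every $t\ge0$,*

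$$\mathsf E\big[\sqrt{Z_{\nu+t}}\,\big|\,\mathcal F_\nu\big]\le C\rho^t\sqrt{Z_\nu}.$$

*On $\Theta_m\times\Theta'$, we have $\int\sqrt{f_\vartheta f_{\vartheta'}}\le\rho$, and $L$ is continuous with $1-\rho\le L\le1$.*

The second lemma shows that the price of a sample is locally constant and almost increasing.

**Lemma 2.** *Let $K_m\ge1$ and $n,t\ge1$.*

*(a) Each of $\hat\theta_n-\theta$, $\ ns_n-v(\theta)$ and $n^2\hat d_n-v(\theta)$ is $O_*(n^{-1/2})$. Moreover, $1/s_n\le\Xi(n+1)^2$ for all $n\ge0$.*

*(b) $d_n=\hat d_n+O_*(n^{-3})$ and $(n+t)^2\hat d_{n+t}-n^2\hat d_n=O_*(\sqrt t/n)$.*

*(c) $\mathsf E[s_{\nu+t}\mid\mathcal F_\nu]\le C/t$ for every finite stopping time $\nu$.*

*(d) For $n\ge\Xi$ and any $D,D'\in\{d,\hat d\}$,*

$$\Big|\frac{D_{n+t}}{D'_n}-1\Big|\le n^{-1/2}\quad(0\le t\le n^{1/4}),\qquad \frac{D_{n+t}}{D'_n}\le1-\frac1n\quad(t>n^{1/4}).$$

Let $w=\sum_{k\ne m}\lambda_kp_k\Pi_k$. If $w\ne0$, let $G_n$ be the probability measure on $\Theta'$ proportional to $\prod_{i\le n}f_\vartheta(X_i)\,w(d\vartheta)$. Let $\operatorname{dist}$ be the Euclidean distance capped at one within a hypothesis, and one between hypotheses.

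The third lemma shows that a single rival matters at the end. It does not require the closest rival in Kullback–Leibler divergence to be unique.

**Lemma 3.** *Consider any sequence of coefficients with $w\ne0$, and finite stopping times $\nu$ such that $\nu\to\infty$ almost surely and $Z_\nu\le C$. There are $\mathcal F_\nu$-measurable points $\theta'\in\Theta'$ with*

$$Z_\nu\int\operatorname{dist}(\vartheta,\theta')\,G_\nu(d\vartheta)\to0\quad\text{in probability}.$$

The last lemma restates Lorden's solution of the two-point problem [10].

**Lemma 4.** *Fix $\vartheta\in\Theta_m$, $\vartheta'\in\Theta'$ and $c\in[0,1]$. Let $\Lambda_t$ be the likelihood ratio of $\vartheta'$ to $\vartheta$ after $t$ samples. Put $U(z)=\inf_T\mathsf E_\vartheta[cT+z\Lambda_T]$, over finite stopping times, and*

$$H(z)=c+\mathsf E_\vartheta U(z\Lambda_1)-U(z),\qquad z^*=c/L(\vartheta,\vartheta').$$

*Then*

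$$0\le z-U(z)\le(z-z^*)^+,\qquad 0\le H(z)\le(z^*-z)^+,\qquad U(z)\le C\sqrt z.$$

Two bounds follow from these lemmas. Since $s_n^2\le C\hat d_n$ and $L\ge1-\rho$, there is a constant $C_0$ with

$$Z_\tau\le C_0,\qquad\sqrt\mu\,s_\tau\le C_0. \tag{6}$$

Next, let $N(\lambda,\mu)=1+\max_k\log(1+\lambda_k)+\max_k\sqrt{\mu_k}$. Let $\zeta$ be the first time from which both $Z_n\le1/2$ and $\mu\hat d_n\le1/2$ hold forever. For $n\ge CN(\lambda,\mu)+j$, Lemma 1 bounds $P(Z_n>1/2)$ by $C\rho^j$, and Lemma 2(a) bounds $P(\mu\hat d_n>1/2)$ by $C_pn^{-p}$. Summing over $n$ gives

$$\tau\le\zeta\le CN(\lambda,\mu)+O_*(1). \tag{7}$$

**Proof of Theorem 1.** Take any sequence of coefficients as in the theorem. Put $c_n=1-\mu d_n$ and $\hat c_n=1-\mu\hat d_n$. Choose $\sigma$ with $Q(\sigma)\le V+o(1)$.

*Step 1: improving the competitor.* After enlarging $C_0$, we may assume

$$c_\sigma\ge0,\qquad Z_\sigma\le C_0,\qquad\sqrt\mu\,s_\sigma\le C_0. \tag{8}$$

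Indeed, if a condition fails, one of the following continuations does not increase $Q$. Recall that $Z$ is a martingale and $s$ is a supermartingale.

- If $c_\sigma<0$, take one more sample.
- If $Z_\sigma>C_0$, continue until $Z$ has halved, in the spirit of [9]. By Lemma 1, this takes at most $\sum_t\sqrt2C\rho^t\le C_0/2$ samples on average.
- If $\sqrt\mu\,s_\sigma>C_0$, then $\mu\ge1$ because $s$ is bounded. Take $\lceil\sqrt\mu\rceil$ samples. By Lemma 2(c), their cost plus the new expected estimation cost is at most $(2+C)\sqrt\mu<\mu s_\sigma$.

Repeating these moves gives increasing stopping times with bounded means. They are integer-valued, so they are almost surely eventually constant. The limit satisfies (8), and by Fatou's lemma its cost is no larger.

Put $\nu=\sigma\wedge\tau$, $z=Z_\nu$ and $c=\max(c_\nu,\hat c_\nu)$. Then $c\in[0,1]$, $z\le C_0$ and $\sqrt\mu\,s_\nu\le C_0$. At any fixed time the posterior odds are positive, and so is $s_n$ when $K_m\ge1$. These bounds therefore force $\nu\to\infty$ almost surely.

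Let $T=\tau-\nu$ and $T'=\sigma-\nu$. By (4),

$$Q(\tau)-Q(\sigma)=A(T)-A(T'),\qquad A(T):=\mathsf E\Big[\sum_{t<T}c_{\nu+t}+Z_{\nu+T}\Big].$$

*Step 2: freezing the price.* If $\mu=0$, set $e_t=0$. Otherwise, with $\Xi$ from Lemma 2, set

$$e_t=\begin{cases}\nu^{-1/2}\,\mathbf 1_{\{t\le\nu^{1/4}\}},&\nu\ge\Xi,\\ \mu(d_{\nu+t}+\hat d_{\nu+t}),&\nu<\Xi.\end{cases}$$

In the first case, $\sum_te_t\le2\nu^{-1/4}$. In the second, $\sqrt\mu\le C_0/s_\nu\le C_0\Xi(\Xi+1)^2$, and $\sum_n(d_n+\hat d_n)$ has all moments. Dominated convergence gives $\mathsf E\sum_te_t\to0$.

Since $\mu\min(d_\nu,\hat d_\nu)=1-c\le1$, Lemma 2(d) and the definition of $e_t$ yield

$$c_{\nu+t}\ge c-e_t\quad\text{for all }t, \tag{9}$$

$$\mathsf E|c_{\nu+t}-c|+\mathsf E|\hat c_{\nu+t}-c|\to0\quad\text{for fixed }t. \tag{10}$$

We also have

$$c_{\nu+t}\le(1+t^2)\sqrt{Z_{\nu+t}}+2e_t\qquad\text{for }t<T. \tag{11}$$

To see this, note that $\hat c_{\nu+t}<\hat Z_{\nu+t}\le Z_{\nu+t}$ before stopping. As $\hat c_{\nu+t}\le1$, it follows that $\hat c_{\nu+t}\le\sqrt{Z_{\nu+t}}$. If $\mu=0$, $\nu<\Xi$ or $t\le\nu^{1/4}$, then $|c_{\nu+t}-\hat c_{\nu+t}|\le2e_t$, and (11) follows. Otherwise Lemma 2(d) gives $Z_{\nu+t}>\hat c_{\nu+t}\ge1/\nu>t^{-4}$, so the right side of (11) exceeds one.

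If $w=0$, then $Z\equiv0$, and (9) and (11) finish the proof. Assume from now on that $w\ne0$.

*Step 3: reduction to two points.* Take $\theta'$ from Lemma 3, and put

$$L=L(\theta,\theta'),\qquad \Lambda_t=\prod_{i=1}^t\frac{f_{\theta'}(X_{\nu+i})}{f_\theta(X_{\nu+i})}.$$

We claim that, for fixed $t$,

$$\mathsf E|Z_{\nu+t}-z\Lambda_t|+\mathsf E|\hat Z_{\nu+t}-Lz\Lambda_t|\to0. \tag{12}$$

The ratio $Z_{\nu+t}/z$ is the $G_\nu$-mixture of the likelihood of the $t$ new samples, divided by its mixture under the $\mathrm H_m$-posterior. That posterior concentrates at $\theta$ by Lemma 2(a). On $\{z\ge\varepsilon\}$, the measure $G_\nu$ concentrates at $\theta'$.

The new log-likelihood is Lipschitz for $\operatorname{dist}$, with the tight constant $\sum_{i\le t}F(X_{\nu+i})$. Hence, on $\{z\ge\varepsilon\}$, we have $Z_{\nu+t}/z-\Lambda_t\to0$ in probability, and $G_{\nu+t}$ also concentrates at $\theta'$. The hypothesis containing $\theta'$ thus carries asymptotically all of $Z_{\nu+t}$, and its posterior mean approaches $\theta'$. Uniform continuity of $L$ gives $\hat Z_{\nu+t}/Z_{\nu+t}-L\to0$ there.

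On $\{z<\varepsilon\}$, all four variables in (12) have conditional mean at most $\varepsilon$. Both differences therefore tend to zero in probability. The variables $z\Lambda_t$ are uniformly integrable, because

$$\mathsf E[\Lambda_t;\Lambda_t>a]\le\sup_\vartheta P_\vartheta\Big(\sum_{i\le t}F(X_i)>\log a\Big).$$

Since $\mathsf EZ_{\nu+t}=\mathsf E[z\Lambda_t]$, we get $\mathsf E|Z_{\nu+t}-z\Lambda_t|=2\mathsf E(z\Lambda_t-Z_{\nu+t})^+\to0$. The bound $\hat Z\le Z$ then gives the rest of (12).

*Step 4: comparison.* For a fixed integer $r$, let

$$A_r(T)=\mathsf E\big[c(T\wedge r)+z\Lambda_T\mathbf 1_{\{T<r\}}\big].$$

By (9) and (12), $A(T')\ge A_r(T')-o(1)$. By (10)–(12), Lemma 1 and $Z_\tau\le\sqrt{C_0Z_\tau}$,

$$A(T)\le A_r(T)+C\sum_{t\ge r}(1+t^2)\rho^t+o(1).$$

Given $(\mathcal F_\nu,\theta)$, the new samples are iid from $f_\theta$, and $c,z,\theta'$ are fixed. Apply Lemma 4 conditionally. For $S\in\{T,T'\}$, telescoping gives

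$$A_r(S)=\mathsf EU(z)+\mathsf E\sum_{t<S\wedge r}H(z\Lambda_t)+\mathsf E\big[z\Lambda_S-U(z\Lambda_S);S<r\big]-\mathsf E\big[U(z\Lambda_r);S\ge r\big].$$

The last expectation is at most $C\rho^r$, and the two middle terms are nonnegative.

For $S=T$, we have $\hat Z_{\nu+t}>\hat c_{\nu+t}$ before stopping and $\hat Z_{\nu+t}\le\hat c_{\nu+t}$ at stopping. By Lemma 4, the contribution of time $t$ to the middle terms is then at most

$$\frac{|c-\hat c_{\nu+t}|+|\hat Z_{\nu+t}-Lz\Lambda_t|}{1-\rho},$$

whose mean tends to zero. Hence

$$\limsup\,[Q(\tau)-Q(\sigma)]\le C\sum_{t\ge r}(1+t^2)\rho^t.$$

Letting $r\to\infty$ completes the proof. ∎

We return to the joint problem. When $\mathcal D^\circ$ rejects $\mathrm H_k$, rule (5) implies $(1-\rho)\lambda_kp_{k,\tau^\circ}\le1$. Together with (6), this gives

$$\alpha^k(\mathcal D^\circ)\le\frac1{p_k(1-\rho)\lambda_k},\qquad\beta^m(\mathcal D^\circ)\le\frac{C_0}{\sqrt{\mu_m}}. \tag{13}$$

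**Theorem 2.** *Assume A1–A4, $M\ge2$ and $\min_k\lambda_k\to\infty$. For any sequence of policies $\mathcal D$ with $N(\lambda,\mu)\max_m\alpha^m(\mathcal D)\to0$,*

$$\mathcal L_m(\mathcal D^\circ)\le\mathcal L_m(\mathcal D)+o(1),\qquad m=1,\dots,M.$$

*In particular, let $N(\lambda,\mu)/\min_k\lambda_k\to0$. If none of the errors $P_k(\delta=m)$, $k\ne m$, and $\beta^m$ of $\mathcal D$ exceeds that of $\mathcal D^\circ$, then $\mathsf E_m\tau^\circ\le\mathsf E_m\sigma+o(1)$ for every $m$.*

**Proof.** Write $N=N(\lambda,\mu)$. Equality in (3) gives $\mathcal L_m(\mathcal D^\circ)\le Q_m(\tau_m)$, which is $V_m+o(1)$ by Theorem 1.

Define a stopping time that equals $\sigma$ on $\{\delta=m\}$. On $\{\delta\ne m\}$, let it continue from $\sigma$ until the inequality in (5) holds. This takes at most $\zeta$ extra samples, and the terminal cost is then at most $CN$, as in (6). By (3), (7) and the Cauchy–Schwarz inequality,

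$$V_m\le\mathcal L_m(\mathcal D)+CN\alpha^m+C\sqrt{\alpha^m}.$$

This proves the first claim. The second follows from it and (13). ∎

## 4. Optimal Choice of the Cost Coefficients

Let $M\ge2$ and $\max_m\bar\alpha_m\to0$. The run-length scale is now

$$N=\max_m\max\{1/\bar\beta_m,\ \log(1/\bar\alpha_m)\}.$$

For discrete data, the errors may jump as the coefficients vary. We therefore replace the threshold $1$ in (5) by a variable $\Upsilon$, drawn once and uniformly from $[1-N^{-2},1]$. This is the same as dividing all coefficients by $\Upsilon$.

### 4.1. Small Error Probabilities

**Theorem 3.** *Assume A1–A4 and $N\max_m\bar\alpha_m\to0$. For sufficiently small levels there are coefficients for which $\mathcal D^\circ$, with threshold $\Upsilon$, satisfies all constraints in (2), and*

$$\mathsf E\tau^\circ=R^\star(\bar\alpha,\bar\beta)+o(1).$$

**Proof.** Write $y=(\lambda,\mu)$. Let $\epsilon(y)$ be the vector of the $2M$ errors and $\bar\epsilon$ the vector of levels. Consider the box

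$$N\le\lambda_k\le\frac1{p_k(1-\rho)\bar\alpha_k},\qquad0\le\mu_m\le\frac{C_0^2}{\bar\beta_m^2},$$

with $\mu_m=0$ if $K_m=0$. It is eventually nonempty.

For fixed $y$, almost surely none of the statistics in (5) equals $\Upsilon$. The run-length and decision are then unchanged by small changes of $y$. By bounded convergence, $\epsilon$ is continuous.

Brouwer's theorem gives a point $y$ that equals the projection of $y+\epsilon(y)-\bar\epsilon$ onto the box. A violated constraint would have its coefficient at the upper end, which (13) excludes. Hence $\epsilon(y)\le\bar\epsilon$. Moreover, each constraint holds with equality unless its coefficient is at the lower end.

Write $\langle y,\epsilon\rangle=\sum_mp_m(\lambda_m\alpha^m+\mu_m\beta^m)$. On the box, $\langle y,\bar\epsilon\rangle\le CN$ and $N(y/\Upsilon)\le CN$. Theorem 2 holds along every sequence, so it applies uniformly in $\Upsilon$ and in the feasible competitor. Summing over $m$ and averaging over $\Upsilon$ gives

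$$\mathsf E\tau^\circ+\langle y,\epsilon(y)\rangle\le R^\star+(1+2N^{-2})\langle y,\bar\epsilon\rangle+o(1).$$

Finally, $\langle y,\bar\epsilon-\epsilon(y)\rangle\le N\max_m\bar\alpha_m\to0$. ∎

This includes the balanced regime $\log(1/\bar\alpha_k)\asymp1/\bar\beta_m$. There, detection can determine the run-length for some parameter values and estimation for others.

### 4.2. Comparable Error Levels

A wrong decision incurs no estimation error. If $N\bar\alpha_m$ does not vanish, it therefore pays to spend the error budget on abandoning the most expensive runs. A related effect is known for fixed sample sizes [2, 4].

Let $\bar v_m$ be the maximum of $v$ on the support of $\Pi_m$. Take $\lambda_k=N^3$, $n_0=\lceil N^{1/4}\rceil$ and a small $\varepsilon>0$. If $\tau^\circ>n_0$, let $\hat m$ be the most probable hypothesis at time $n_0$. If $v(\hat\theta_{\hat m,n_0})\ge\bar v_{\hat m}-\varepsilon$, then with probability $r_{\hat m}$ stop and announce a hypothesis other than $\hat m$. Otherwise continue with $\mathcal D^\circ$. The probabilities $r_m$ are defined by

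$$r_m\,P_m\big(v(\hat\theta_{m,n_0})\ge\bar v_m-\varepsilon\big)=\bar\alpha_m-N^{-2}.$$

**Theorem 4.** *Assume A1–A4 and $K_m\ge1$ for all $m$. Let all $2M$ levels tend to zero with bounded ratios, and write $\bar\alpha^2=(\bar\alpha_m^2)_m$. Then*

$$R^\star(\bar\alpha,\bar\beta)=R^\star(\bar\alpha^2,\bar\beta)-\Gamma+o(1),\qquad\Gamma=2\sum_mp_m\frac{\bar\alpha_m}{\bar\beta_m}\sqrt{\bar v_m}\;\mathsf E_m\sqrt{v(\theta)}.$$

*For suitable $\mu$, and $\varepsilon\to0$ slowly enough, the modified policy is eventually feasible and has expected run-length $R^\star(\bar\alpha,\bar\beta)+o(1)$.*

The proof is in Appendix E.

## 5. Comparison and Examples

### 5.1. The Loss of the Bickel–Yahav Rule

For $M=1$, the rule of [5, 6] is $\tau^{\rm BY}=\min\{n:\mu s_n\le n+1\}$. Consider the statistic

$$\operatorname{Tr}\big(I(\vartheta)^{-1}\ell''_\vartheta I(\vartheta)^{-1}\big)/v(\vartheta).$$

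Let $\xi_\vartheta$ be its residual after linear regression on a constant and the score $\ell'_\vartheta$ under $P_\vartheta$. Put $\gamma^2(\vartheta)=\mathsf E_\vartheta\xi_\vartheta^2$. For a scalar parameter, $\gamma$ is Efron's statistical curvature [15].

**Theorem 5.** *Assume A1–A4, $M=1$ and $K_1\ge1$. As $\mu\to\infty$,*

$$Q(\tau^{\rm BY})-V\to\tfrac14\,\mathsf E\gamma^2(\theta).$$

The proof is in Appendix F. The limit is zero for full exponential families, in agreement with [7]. By Theorem 1, rule (5) removes this loss in curved families too.

### 5.2. Examples

Each example assumes priors that satisfy A4.

*Shift in mean.* For Gaussian noise of variance $\varsigma^2$ and means in disjoint compact intervals, $\hat d_{m,n}=s_{m,n}^2/\varsigma^2$. The integral in $L$ equals $2\Phi(-\sqrt n\,|\vartheta-\vartheta'|/(2\varsigma))$, where $\Phi$ is the standard normal distribution function.

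*Symbol decoding and noise power estimation.* The QAM model of [5] is covered when the noise power lies in a compact subinterval of $(0,\infty)$. A symbol has several equally close rivals, which Lemma 3 permits.

*Cauchy noise.* Location families on disjoint compact intervals are covered, although they have no low-dimensional sufficient statistic. Here $\gamma^2=5/2$ [15], so the loss in Theorem 5 is $5/8$ of a sample.

## 6. Conclusions

In the models and regimes treated here, dynamic programming saves only a vanishing number of samples over an explicit rule. The rule discounts the price of a sample by its value for estimation and compares the result with the posterior odds weighted by $L$-numbers. For comparable error levels, deliberate errors contribute one further explicit constant.

The assumptions are stronger than those of [5]. They exclude touching hypotheses, unbounded parameter sets, priors with jumps and Laplace noise, and hence the three numerical examples of [5] as stated there. We give no rate for the $o(1)$ terms. The coefficients are shown to exist, but no algorithm for finding them is analyzed.

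## Appendix A. Proof of Lemma 1

By A1 and dominated convergence, each point of $\Theta_m\times\Theta'$ has a neighborhood $B\times B'$ with

$$\int\Big(\sup_Bf_\vartheta\,\sup_{B'}f_{\vartheta'}\Big)^{1/2}<1.$$

Choose finitely many of these that cover the product, for every $m$. Let $\rho$ be the largest of the integrals.

Let $q$ and $q'$ be any mixtures of $f_\vartheta^{\otimes t}$ over $\Theta_m$ and $\Theta'$, respectively. Then $qq'$ is at most the sum of $(\sup_Bf\,\sup_{B'}f)^{\otimes t}$ over the cover. Hence $\int\sqrt{qq'}\le C\rho^t$. Given $\mathcal F_\nu$, the next $t$ samples have such a density $q$, and $Z_{\nu+t}=Z_\nu q'/q$. This proves the first claim.

The $n$th integral in $L$ is continuous and at most $\rho^n$. The remaining claims follow. ∎

## Appendix B. Proof of Lemma 2

Write $\mathbb P_nh=n^{-1}\sum_{i\le n}h(X_i)$ and $P_\theta h=\int hf_\theta$. We use the following standard fact [16, Theorems 2.5.6, 2.7.11, 2.14.2 and 2.14.5].

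**(E)** Let $h_\vartheta$ be indexed by a compact Euclidean set, bounded by $CF$ and $CF$-Lipschitz in $\vartheta$. Then $\sup_\vartheta|(\mathbb P_n-P_\theta)h_\vartheta|=O_*(n^{-1/2})$ under $P_\theta$, uniformly in $\theta$. Also, $\sqrt n(\mathbb P_n-P_\theta)h_\vartheta$ converges weakly, in the supremum norm, to a continuous centered Gaussian process with the covariance of $h$.

Put $\mathsf E_n=\mathsf E[\,\cdot\mid\mathcal F_n]$ and

$$u=\theta-\hat\theta_n,\qquad I_n=I(\hat\theta_n),\qquad J_n=-\mathbb P_n\ell''_{\hat\theta_n},\qquad B_n=n\Sigma_n.$$

*Concentration.* By A1–A3, Taylor's formula and compactness, the Kullback–Leibler divergence on $\Theta_m$ is at least $c_0\|\vartheta-\vartheta'\|^2$ for some $c_0>0$. A maximum likelihood estimate $\theta^{\rm ML}$ therefore satisfies

$$c_0\|\theta^{\rm ML}-\theta\|^2\le(\mathbb P_n-P_\theta)(\ell_{\theta^{\rm ML}}-\ell_\theta)\le\|\theta^{\rm ML}-\theta\|\sup_\vartheta\|(\mathbb P_n-P_\theta)\ell'_\vartheta\|.$$

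By (E), its error is $O_*(n^{-1/2})$, uniformly in $\theta$. Applying this estimate to $X_{\nu+1},\dots,X_{\nu+t}$ proves (c).

Also, $u=(\theta-\theta^{\rm ML})-\mathsf E_n(\theta-\theta^{\rm ML})=O_*(n^{-1/2})$. Hence $B_n=O_*(1)$, and both $I_n$ and $J_n$ equal $I(\theta)+O_*(n^{-1/2})$.

*Integration by parts.* The posterior score is $\psi=\nabla\log\pi(\theta)+n\mathbb P_n\ell'_\theta$. Expanding at $\hat\theta_n$ gives $\psi=a_n-nJ_nu+r_n$, where $a_n=n\mathbb P_n\ell'_{\hat\theta_n}$ and

$$r_n=\nabla\log\pi(\theta)+\tfrac n2\,\mathbb P_n\ell'''_{\hat\theta_n}[u,u]+O_*(n^{-1/2})=O_*(1).$$

By A4, both $\pi$ and $\nabla\pi$ vanish on the boundary of $\Theta_m$. Thus

$$\mathsf E_n[\varphi\psi]=-\mathsf E_n\nabla\varphi$$

whenever $\varphi$ is a polynomial in $u$ or a component of $\nabla\log\pi$.

The choice $\varphi=1$ gives $a_n=O_*(1)$. It follows that $\psi=-nI_nu+O_*(1)$, and therefore

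$$nI_n\mathsf E_n[u\varphi]=\mathsf E_n\nabla\varphi+\mathsf E_n[\varphi\,O_*(1)].$$

Taking $\varphi=u_iu_j$, and then the components of the prior score, yields

$$\mathsf E_n[u_iu_ju_k]=O_*(n^{-2}),\qquad\mathsf E_n[\nabla\log\pi(\theta)\,u^\top]=O_*(n^{-1}). \tag{14}$$

Hence $\mathsf E_n[r_nu^\top]=O_*(n^{-1})$. The choices $\varphi=u_i$ now give

$$J_nB_n=\mathrm{Id}+O_*(n^{-1}). \tag{15}$$

Thus $B_n=I(\theta)^{-1}+O_*(n^{-1/2})$, which proves the expansions in (a).

Finally, $K_m^2=(\mathsf E_n[u^\top\psi])^2\le s_n\mathsf E_n\|\psi\|^2$. The variable $\psi$ is the prior score plus $n$ conditionally iid centered scores, so $\psi=O_*(\sqrt{n+1})$. With (1), this gives the bound on $1/s_n$.

*One update.* Hold $X=X_{n+1}$ fixed, and let $\langle\cdot\rangle$ integrate the parameter against the posterior at time $n$. Put

$$h=\ell_\theta(X)-\ell_{\hat\theta_n}(X),\qquad b=\log\langle e^h\rangle,\qquad y=h-b.$$

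Then $\langle\,\cdot\,e^y\rangle$ is the posterior expectation at time $n+1$. Hence $\langle\|u\|^k(1+e^y)\rangle=O_*(n^{-k/2})$.

We have $|h|\le F(X)\|u\|$, and Jensen's inequality gives $\langle h\rangle\le b\le\langle he^y\rangle$. Thus $b=O_*(n^{-1/2})$. We use

$$\Big|e^y-\sum_{j<k}\frac{y^j}{j!}\Big|\le|y|^k(1+e^y).$$

With $k=2$ and $\langle e^y\rangle=1$, this gives $\langle y\rangle=O_*(n^{-1})$. Since $\langle u\rangle=0$, also $\langle h\rangle=O_*(n^{-1})$, and so $b=O_*(n^{-1})$. With $k=3$, a Taylor expansion of $h$ and (14) give

$$\hat\theta_{n+1}-\hat\theta_n=\langle ue^y\rangle=\langle uy\rangle+\tfrac12\langle uy^2\rangle+O_*(n^{-2})=\Sigma_n\ell'_{\hat\theta_n}(X)+O_*(n^{-2}).$$

The map $\vartheta\mapsto P_\vartheta[\ell'_{\hat\theta_n}\ell_{\hat\theta_n}'^{\top}]$ has bounded second derivatives and equals $I_n$ at $\hat\theta_n$. Its posterior mean is therefore $I_n+O(s_n)$. Taking the conditional mean square of the increment proves $d_n=\hat d_n+O_*(n^{-3})$.

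*Several updates.* For $t>n$, the second claim in (b) follows from (a). Let $t\le n$. The martingale $\hat\theta_n$ has increments $O_*(1/n)$, so Burkholder's inequality gives $\hat\theta_{n+t}-\hat\theta_n=O_*(\sqrt t/n)$. The same bound holds for $I_{n+t}-I_n$.

It also holds for $J_{n+t}-J_n$. Indeed, at a fixed argument, (E) shows that adding $t$ samples changes the average by $\frac t{n+t}O_*(t^{-1/2})$. By (15) and its transpose,

$$B_{n+t}-B_n=B_{n+t}(J_n-J_{n+t})B_n+O_*(1/n)=O_*(\sqrt t/n). \tag{16}$$

Since $n^2\hat d_n=\operatorname{Tr}(B_nI_nB_n)$, this proves (b).

*Part (d).* The function $v$ is bounded away from zero. By (a), (b) and (1), we can choose $\Xi$ so that, for $n\ge\Xi$ and $t\ge0$,

$$\Big|\Big(1+\frac tn\Big)^2\frac{D_{n+t}}{D'_n}-1\Big|\le\frac{n^{1/20}(1+t)^{11/20}}{n}.$$

For large $n$, this gives the first inequality in (d). If $t>n^{1/4}$ and $n$ is large, the right side is at most $t/n$. Then $D_{n+t}/D'_n\le(1+t/n)^{-1}\le1-1/n$. ∎

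## Appendix C. Proof of Lemma 3

Let $\theta'$ be a measurable minimizer of the integral in the lemma. The minimum is at most $\iint\operatorname{dist}\,dG_\nu\,dG_\nu$. By bounded convergence, we may condition on $\theta$, with $\pi(\theta)>0$ if $K_m\ge1$.

The set of pairs at distance at least $\varepsilon$ is compact. It therefore suffices to show that any distinct $a,b\in\Theta'$ have neighborhoods $B,B'$ such that, for each $\varepsilon>0$, the event

$$E=\{Z_\nu G_\nu(B)\ge\varepsilon,\ Z_\nu G_\nu(B')\ge\varepsilon\}$$

has probability tending to zero. We may assume $w(B),w(B')>0$.

*Choice of neighborhoods.* Let $\kappa(\vartheta)=P_\theta(\ell_\theta-\ell_\vartheta)$. On $\Theta'$, this function is Lipschitz and bounded away from zero. Put

$$\phi_\vartheta=1+\frac{\ell_\vartheta-\ell_\theta}{\kappa(\vartheta)},\qquad S_n(\vartheta)=\sum_{i\le n}\phi_\vartheta(X_i).$$

By (E), $S_n/\sqrt n$ converges weakly to a continuous centered Gaussian process $W$. Also, $\|S_n\|_\infty/n\to0$ almost surely, and Doob's inequality gives $\mathsf E\max_{k\le t}\|S_k\|_\infty^2\le Ct$.

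The standard deviation $\omega$ of $W(a)-W(b)$ is positive. Otherwise $f_b/f_\theta=(f_a/f_\theta)^{\kappa(b)/\kappa(a)}$. Both ratios are nonconstant with mean one, so Jensen's inequality forces the exponent to be one. This contradicts A1.

Write $W=\eta h+W'$, where $\eta=(W(a)-W(b))/\omega$ is independent of $W'$. The function $h$ is continuous and deterministic, with $h(a)-h(b)=\omega$. This decomposition is also used in [17] to prove uniqueness of Gaussian maxima. Choose $B,B'$ so that

$$\inf_Bh-\sup_{B'}h\ge\omega/2.$$

*Crossing times.* For a continuous function $S$, define $t_B(S)\in\mathbb R$ by

$$\int_B\exp\{\kappa(\vartheta)(S(\vartheta)-t_B(S))\}\,w(d\vartheta)=1.$$

This functional is monotone and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm, whatever $w$ is.

Let $Y_n=\int\prod_{i\le n}(f_\vartheta/f_\theta)(X_i)\,\Pi_m(d\vartheta)$. Then

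$$Z_nG_n(B)=\frac1{p_mY_n}\int_Be^{\kappa(S_n-n)}\,dw.$$

As a nonnegative martingale, $Y_n$ is almost surely bounded. Restricting its integral to a ball of radius $1/n$ around $\theta$ gives $Y_n\ge c_\theta n^{-K_m}e^{-\mathbb P_nF}$, with $c_\theta>0$. Thus $\log Y_n=O(\log n)$ almost surely. On $E$, it follows that

$$t_B(S_\nu)=\nu+O(\log\nu),\qquad t_{B'}(S_\nu)=\nu+O(\log\nu). \tag{17}$$

Suppose that $P(E)$ stays bounded away from zero along a subsequence. On $E$,

$$|t_B(0)-\nu|\le\|S_\nu\|_\infty+O(\log\nu)=o(\nu).$$

Hence the deterministic integers $n=\lfloor t_B(0)\rfloor$ tend to infinity, and $\nu/n\to1$ on $E$. The maximal inequality gives $\|S_\nu-S_n\|_\infty\mathbf 1_E=o_P(\sqrt n)$. By (17),

$$\Psi(S_n/\sqrt n)\,\mathbf 1_E\to0\ \text{ in probability},\qquad\Psi(g):=\frac{t_B(\sqrt n\,g)-t_{B'}(\sqrt n\,g)}{\sqrt n}.$$

*Anti-concentration.* The function $x\mapsto\Psi(xh+W')$ increases at rate at least $\omega/2$. Since $\eta$ is standard normal, $P(|\Psi(W)|\le2\varepsilon')\le4\varepsilon'/\omega$ for every $\varepsilon'>0$.

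Every $\Psi$ is 2-Lipschitz, and weak convergence is uniform over uniformly bounded, uniformly Lipschitz functionals [16, Section 1.12]. Therefore

$$\limsup P\big(|\Psi(S_n/\sqrt n)|\le\varepsilon'\big)\le4\varepsilon'/\omega.$$

Letting $\varepsilon'\to0$ contradicts the lower bound on $P(E)$. ∎

## Appendix D. Proof of Lemma 4

Stopping when $z\Lambda_t\le1$ costs at most $\sum_t\sqrt z\rho^t+\min(z,1)\le C\sqrt z$. If $c=0$, then $U=0$ because $\Lambda_t\to0$, and all claims hold.

Let $c>0$. The costs are nonnegative and tend to infinity with time. Hence $U(z)=\min\{z,\ c+\mathsf E_\vartheta U(z\Lambda_1)\}$, and it is optimal to stop on first entering $\{z:U(z)=z\}$ [18]. The function $U$ is concave and nondecreasing, and $U(z)=z$ for $z\le c$. The stopping set is thus an interval $[0,z_0]$ with $0<z_0<\infty$.

By continuity, stopping and continuing cost the same at $z_0$. With $T=\min\{t\ge1:\Lambda_t\le1\}$, this reads

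$$z_0=c\,\mathsf E_\vartheta T+z_0P_{\vartheta'}(T<\infty).$$

The ladder-time identities [19, Chapter VIII] state that

$$\mathsf E_\vartheta T=\exp\sum_n\frac{P_\vartheta(\Lambda_n>1)}n,\qquad P_{\vartheta'}(T=\infty)=\exp\Big\{-\sum_n\frac{P_{\vartheta'}(\Lambda_n\le1)}n\Big\}.$$

Hence $z_0=c/L=z^*$.

For $z\ge z^*$, we have $H(z)=0$ and $U(z)\ge z^*$. For $z<z^*$, we have $U(z)=z$ and $H(z)\le c+\mathsf E_\vartheta U(z^*\Lambda_1)-z=z^*-z$. ∎

## Appendix E. Proof of Theorem 4

Put $\bar\mu_m=(\mathsf E_m\sqrt{v(\theta)}/\bar\beta_m)^2\asymp N^2$. Restrict $\mu$ to the box $\prod_m[\bar\mu_m/2,2\bar\mu_m]$. All estimates below are uniform on it. Let $V_m^0$ be the value $V_m$ for $\lambda=0$, and set

$$\Delta(\mu)=\sum_mp_m(V^0_m-\mu_m\bar\beta_m),\qquad\Gamma(\mu)=2\sum_mp_m\bar\alpha_m\sqrt{\mu_m\bar v_m}.$$

*Lower bounds.* Take a feasible policy. On $\{\delta\ne m\}$, extend it by $n_1=\lceil\sqrt{\mu_m\bar v_m}\rceil$ samples. By Lemma 2(a) and (1),

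$$\mu_ms_{m,t}\le\sqrt{\mu_m\bar v_m}+C\,\Xi N^{3/4}\qquad\text{for all }t\ge n_1.$$

Hölder's inequality gives

$$V^0_m\le\mathsf E_m\sigma+\mu_m\bar\beta_m+\bar\alpha_m\big(2\sqrt{\mu_m\bar v_m}+1\big)+CN^{3/4}\bar\alpha_m^{7/8}.$$

The same argument applies with $\bar\alpha^2$ in place of $\bar\alpha$. Hence, for every $\mu$ in the box,

$$R^\star(\bar\alpha,\bar\beta)\ge\Delta(\mu)-\Gamma(\mu)-o(1),\qquad R^\star(\bar\alpha^2,\bar\beta)\ge\Delta(\mu)-o(1). \tag{18}$$

*The unmodified rule.* Let $\lambda_k=N^3$. By (6) and Lemma 2(a), $P_m(\tau_m\le n_0)=O(N^{-p})$ for every $p$. This also holds for the time $\tau^0_m$ obtained with $\lambda=0$. By Lemma 1, the same bound holds for $P_m(\hat m\ne m)$ and for $\sum_{t\ge n_0}P_m(Z_{m,t}>1/N)$.

Continue from $\tau_m^0\vee n_0$ until $Z_m\le1/N$. This takes $o(1)$ samples beyond $\tau_m^0$ on average, so Theorem 1 gives $V_m\le V_m^0+o(1)$. Dividing the coefficients by $\Upsilon$ increases $V_m=O(N)$ by at most $O(1/N)$. Applying Theorem 1 again,

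$$Q_m(\tau_m)\le V_m^0+o(1).$$

With probability tending to one, $Z_m\le1/N$ at times $\tau_m-1$ and $\tau_m$. Lemma 2(a) then gives

$$\tau_m/\sqrt{\mu_m}\to\sqrt{v(\theta)},\qquad\sqrt{\mu_m}\,s_{m,\tau_m}\to\sqrt{v(\theta)} \tag{19}$$

in probability.

*Feasibility.* For fixed $\varepsilon$, the probability defining $r_m$ is bounded away from zero, so $r_m=O(1/N)$. By (13), the modified policy eventually satisfies

$$\alpha^m\le\bar\alpha_m-N^{-2}+P_m(\hat m\ne m)+CN^{-3}\le\bar\alpha_m.$$

The unmodified policy eventually satisfies $\alpha^m\le\bar\alpha_m^2$.

For both policies, (6) and (19) give $\sqrt{\mu_m}\beta^m\to\mathsf E_m\sqrt{v(\theta)}$. Thus $\beta^m-\bar\beta_m$ is positive at the lower end of the box and negative at the upper end. The fixed-point argument of Theorem 3 yields $\mu$ for the modified policy and $\mu'$ for the unmodified one, with $\beta^m=\bar\beta_m$ for all $m$. Both $\Gamma(\mu)$ and $\Gamma(\mu')$ equal $\Gamma+o(1)$.

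*Upper bounds.* Under $\mathrm H_m$, a run abandoned with $\hat m=m$ costs $n_0$ in place of $\tau_m+\mu_ms_{m,\tau_m}$. The randomization is independent of the data. By (19), the expected saving is therefore at least

$$2\bar\alpha_m\sqrt{\mu_m(\bar v_m-\varepsilon)}-o(1).$$

Runs abandoned with $\hat m\ne m$ add at most $C\mu_mP_m(\hat m\ne m)=o(1)$. The modified policy thus has expected run-length at most $\Delta(\mu)-\Gamma+C\varepsilon+o(1)$. The unmodified one gives $R^\star(\bar\alpha^2,\bar\beta)\le\Delta(\mu')+o(1)$.

Combine these bounds with (18) at $\mu$ and at $\mu'$, and let $\varepsilon\to0$. Both claims follow. ∎

## Appendix F. Proof of Theorem 5

We use the notation of Appendix B. Put $w_n=s_n/(n+1)$ and $S_n=\sum_{i\le n}\xi_\theta(X_i)$.

Since $a_n=O_*(1)$, we have $\hat\theta_n-\theta=I(\theta)^{-1}\mathbb P_n\ell'_\theta+O_*(1/n)$. Applying (E) to $\ell'''$ gives

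$$I_n-J_n=(\mathbb P_n-P_{\hat\theta_n})\ell''_{\hat\theta_n}=(\mathbb P_n-P_\theta)\ell''_\theta-P_\theta\big[\ell''_\theta\;\ell_\theta'^{\top}(\hat\theta_n-\theta)\big]+O_*(1/n).$$

This is the expansion behind the result of Efron and Hinkley [20]. By (15),

$$n^2(\hat d_n-w_n)=\operatorname{Tr}\big(B_n(I_n-J_n)B_n\big)+O_*(1/n)=v(\theta)\frac{S_n}n+O_*(1/n). \tag{20}$$

Fix a small $\varepsilon>0$. Choose one $\Xi$ in (1) for Lemma 2, (16), (20), $S_n=O_*(\sqrt n)$ and $S_{n+t}-S_n=O_*(\sqrt t)$. The event $\Xi>\mu^\varepsilon$ has probability $O(\mu^{-p})$ for all $p$. It contributes $o(1)$ to (4), by (7), the bound $\tau^{\rm BY}\le C\mu$ and the moments of $\sum_nd_n$.

On the complementary event, write $\tilde O(a)$ for a quantity bounded by $C\mu^{C\varepsilon}a$. The bound on $1/s_n$ shows that $\tau$ and $\tau^{\rm BY}$ exceed $\mu^{1/5}$ for large $\mu$. Their defining inequalities and Lemma 2(a) then show that both equal $n_*+\tilde O(\sqrt{n_*})$, where $n_*=\lfloor\sqrt{\mu v(\theta)}\rfloor$.

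Put $n=\tau^{\rm BY}$. By (16) with $t=1$, we have $\mu w_n=1+\tilde O(1/n)$. Hence (20) gives $\hat c_n=-S_n/n+\tilde O(1/n)$. By Lemma 2(b), for $|t|=\tilde O(\sqrt n)$, both $c_{n+t}$ and $\hat c_{n+t}$ equal

$$\frac{2t-S_n}{n}+\tilde O(n^{-3/4}).$$

Since $\hat c_{\tau-1}<0\le\hat c_\tau$, it follows that $\tau-n=S_n/2+\tilde O(n^{1/4})$. Summing between the two stopping times gives

$$\sum_{t<n}c_t-\sum_{t<\tau}c_t=\frac{S_n^2}{4n}+\tilde O(n^{-1/4})=\frac{S_{n_*}^2}{4n_*}+\tilde O(n_*^{-1/4}).$$

The variable $S_{n_*}^2/n_*$ is $O_*(1)$, and its conditional mean given $\theta$ is $\gamma^2(\theta)$. By (4), $Q(\tau^{\rm BY})-Q(\tau)\to\mathsf E\gamma^2(\theta)/4$. Theorem 1 completes the proof. ∎
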